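# All Inclusions between Iterated Chvátal, Disjunctive and Matrix Closures for 0,1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting planes are added in rounds, and different rounds may use different families of cuts. For pure 0,1 programs, we determine all inclusions between the relaxations obtained by composing and intersecting the Chvátal, split, lattice, lift-and-project, first-level Sherali-Adams and semi-definite Lovász-Schrijver closures. An inclusion holds for all programs if and only if it follows by monotonicity from the known inclusions between single rounds. In particular, no two of these closures commute. For the five closures other than the lattice closures, we also characterize the fraction of the integrality gap closed, as a function of the sequence of rounds: every monotone function that starts at 0 and equals 1 on all long sequences occurs for some program. The constructions come with no useful bound on the number of variables.

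**Key Words:** Integer programming, cutting plane, iterated closure, rank.

## 1 Introduction

Cornuéjols and Li [7] showed that eighteen classical families of cuts give ten distinct elementary closures, and they found the inclusions between them. Their diagram describes one round of cuts. An algorithm performs many rounds, each working on the output of the earlier ones. Can several rounds of weak cuts replace one round of strong cuts, or the other way around? Should the stronger family be used first or last? We answer all questions of this form, for pure 0,1 programs, for the five closures in [7] whose definition does not require a simplex basis. We also include the lattice closures [12], which imply the multi-branch split cuts.

Theorem 1 states that one sequence of rounds is always at least as strong as another if and only if it has a subsequence that dominates the other round by round. More generally, it settles every inclusion between expressions built from these closures by composition and intersection. Theorem 2 concerns the bounds obtained with the five classical closures. It shows that this subsequence order and finite convergence are the only constraints on the fractions of the gap closed by the different sequences.

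Earlier results mostly compare one round of one family with many rounds of another. Clique inequalities have large Chvátal rank [4] and large rank for linear matrix cuts [16]. Blossom inequalities have large rank for semi-definite matrix cuts [19]. Cook and Dash [5] studied Chvátal and matrix cuts used together. Rank lower bounds for split cuts and their generalizations appear in [6, 9, 10]. The closest work is that of Dash, Günlük and Molinaro [11], who showed that the second split closure of a mixed integer set is incomparable with the multi-branch split closures. We know of no earlier classification for arbitrary sequences of rounds.

The main difficulty is to force the rounds to occur in a given order. One would like to chain hard examples, so that solving the first fixes a variable that activates the second. This fails, because the closures act on all faces at once [8, 17], so both examples are solved in parallel. Instead, we hide each inequality of the second example behind an average over many copies of the first. The key step, item (7) below, shows that no closure on our list can use the hidden inequality in the round in which it is derived.

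## 2 The Closures and Their Compositions

Closures are applied to compact convex sets, possibly empty. These sets lie in a unit cube unless we say otherwise. We write $K_I$ for the convex hull of the integer points of $K$, and $e_j$ for the $j$-th unit vector. All random vectors take finitely many values.

### 2.1 Chvátal cuts and $C$

The Chvátal closure $C(K)$ [3] is the set of $x\in K$ such that $\pi x\le\lfloor\max_{y\in K}\pi y\rfloor$ for all integral $\pi$. Using both $\pi$ and $-\pi$, we can restate this as follows. For each integral $\pi$, there is a random point $x'\in K$ such that $\pi x'$ is an integer and has mean $\pi x$. We call $x'$ a *weak rounding* of $x$ for $\pi$.

### 2.2 Disjunctive cuts and $D_1,D_2,\dots$

Let $\Pi$ be an integral matrix. A *rounding* of $x$ in $K$ for $\Pi$ is a random point $x'\in K$ with mean $x$ such that $\Pi x'$ is integral. The lattice closure $D_j(K)$ [12] is the set of points that have a rounding for every $\Pi$ with $j$ rows.

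The set $D_1(K)$ is the split closure [1, 6], denoted $P_D$ in [7]. Indeed, a segment that crosses a split can be shortened to end on its two hyperplanes. The definitions of $C$ and $D_j$ also apply to sets outside the cube, with all variables regarded as integer.

### 2.3 Matrix cuts and $L$, $SA$, $LS$

For $x\in K$, consider the matrices $X$ such that, for all $j$,
$$X_{jj}=x_j,\qquad Xe_j\in x_jK,\qquad x-Xe_j\in(1-x_j)K .$$
The pairs $(x,X)$ form a compact convex set. We call $\Sigma=X-xx^T$ a *certificate* for $x$ in $K$. In terms of $\Sigma$, the conditions are these: $\Sigma_{jj}=x_j(1-x_j)$; if $x_j\in\{0,1\}$ then $\Sigma e_j=0$; and otherwise $K$ contains the two *branch points*
$$x+\frac{\Sigma e_j}{x_j},\qquad x-\frac{\Sigma e_j}{1-x_j}.$$
By convexity, it follows that
$$x+\Sigma w\in K\quad\text{whenever }\|w\|_1\le1. \tag{$*$}$$

The lift-and-project closure $L(K)$ [2] is the set of points that have a certificate. Requiring a symmetric certificate gives the first-level Sherali-Adams closure $SA(K)$ [18], which is the operator $N$ of [16]. Requiring a symmetric positive semi-definite certificate gives the Lovász-Schrijver closure $LS(K)$ [16].

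### 2.4 Expressions and schedules

From now on, *closure* means one of $C,L,SA,LS,D_1,D_2,\dots$. The inclusions in Figure 1 are immediate from the definitions. An arrow $A\to B$ means that $A(K)\supseteq B(K)$ for all $K$. We say that $B$ *dominates* $A$ if $B=A$ or a directed path leads from $A$ to $B$.

$$\begin{array}{ccccccccc}
C&\to&D_1&\to&D_2&\to&D_3&\to&\cdots\\
&&\uparrow\\
&&L&\to&SA&\to&LS
\end{array}$$

Figure 1: Inclusions between single rounds

*Expressions* are defined recursively. The symbol $\mathsf P$ is an expression. If $E,F$ are expressions and $A$ is a closure, then $A(E)$ and $E\cap F$ are expressions. Substituting a polytope $P$ for $\mathsf P$ gives a set $E(P)$. The *depth* of $E$ is its largest number of nested closure symbols. We count $E$ among its own subexpressions. A *schedule* $(A_1,\dots,A_k)$ is the expression $A_k(\cdots A_1(\mathsf P)\cdots)$.

We define when $E$ *covers* $F$ by recursion on $F$.

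- Every expression covers $\mathsf P$.
- $E$ covers $F_1\cap F_2$ if it covers both $F_1$ and $F_2$.
- $E$ covers $A(G)$ if it has a subexpression $B(E')$ such that $B$ dominates $A$ and $E'$ covers $G$.

By induction on $F$, if a subexpression of $E$ covers $F$, then so does $E$. It follows that every expression covers itself. Covering can be tested in polynomial time by filling in a table indexed by pairs of subexpressions.

For schedules, $(B_1,\dots,B_l)$ covers $(A_1,\dots,A_k)$ exactly when there are $i_1<\dots<i_k$ such that $B_{i_t}$ dominates $A_t$ for each $t$.

## 3 Comparison of the Iterated Closures

**Theorem 1.** *Let $E$ and $F$ be expressions in $C,L,SA,LS,D_1,D_2,\dots$. The inclusion $E(P)\subseteq F(P)$ holds for all $n$ and all rational polytopes $P\subseteq[0,1]^n$ if and only if $E$ covers $F$.*

*Moreover, let $\mathcal E$ be a finite set of expressions, none of which covers $F$. Then there is a rational polytope $P$ in some unit cube such that $F(P)=\emptyset$ and $E(P)\ne\emptyset$ for all $E\in\mathcal E$.*

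Items (1) and (2) give the easy direction. Items (3) to (6) construct, for each closure $A$, an inequality that is derived quickly only by closures that dominate $A$. Items (7) to (9) chain these examples.

Throughout the proof, we fix $k\ge1$ and $r\ge1$ such that $F$ and the members of $\mathcal E$ have depth at most $k$ and use no $D_j$ with $j>r$.

**(1) Every closure $A$ has the following properties:**

(a) $A(K)$ is compact and convex, and $K_I\subseteq A(K)\subseteq K$.

(b) If a coordinate projection maps $K$ into $K'$, then it maps $A(K)$ into $A(K')$. In particular, $A$ is monotone.

(c) $A(K_1\times K_2)=A(K_1)\times A(K_2)$.

(d) If $K_1\supseteq K_2\supseteq\cdots$, then $A(\bigcap_iK_i)=\bigcap_iA(K_i)$.

Property (a) follows from the definitions, since an integer point is its own rounding and has the certificate $0$. For (b), pad $\Pi$ with zero columns, or take a principal submatrix of the certificate. In (c), one inclusion follows from (b). For the other, round the two factors independently, or use a block diagonal certificate. For (d), note that certificates are bounded and that, by Carathéodory's theorem, roundings and weak roundings in $R^n$ need at most $n+1$ values. So we can pass to a convergent subsequence.

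**(2) If $E$ covers $F$, then $E(P)\subseteq F(P)$:**

Use induction on $F$. The cases $\mathsf P$ and $F_1\cap F_2$ are clear. If $F=A(G)$, take $B(E')$ as in the definition of covering. Then $E(P)\subseteq B(E'(P))\subseteq A(G(P))$.

**(3) A fractional remainder can be absorbed by a few small moves:**

Consider a finite family of integral vectors of a common dimension at most $r$. Each vector is attached to one or two *sites*. For every $\rho>0$ there is an integer $R=R(r,\rho)\geq1$, independent of the family, with the following property.

There are disjoint sets $I,J$ of sites with $|I|+|J|\le R$. Let $V$ be the span of the vectors that have no site in $I$. For every $y\in V$, there are random numbers $\delta_c$ of mean zero, indexed by vectors $c$ whose sites all lie in $J$, such that $y+\sum_c\delta_cc$ is integral and the sum of the $|\delta_c|$ at each site is at most $\rho$.

To prove this, let $q=\lceil r^2/\rho\rceil$. At step $i=1,2,\dots$, let $V_i$ be the span of the remaining vectors, and choose among them a basis $\mathcal B_i$ of $V_i$ of maximum volume. Let $S_i$ be the set of its sites, and discard all vectors with a site in $S_i$. The sets $S_i$ are disjoint and have at most $2r$ elements each.

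The dimension of $V_i$ drops at most $r$ times. So $V_j=V_{j+q}$ for some $j\le rq+1$. Take
$$I=\bigcup_{i<j}S_i,\qquad J=\bigcup_{j\le i<j+q}S_i,\qquad R=2r(r+1)q.$$
Then $V=V_j$.

Expand $y$ in the basis $\mathcal B_{j+q}$. Round each coefficient up or down at random, preserving its mean. This gives an integral vector $y+w$, where $w$ has mean zero. For $j\le i<j+q$, Cramer's rule and maximality of the volume show that each vector of $\mathcal B_{j+q}$ has coefficients in $[-1,1]$ in the basis $\mathcal B_i$. Hence $w$ has coefficients in $[-r,r]$ in that basis, and they have mean zero. Write $w$ as the average of these $q$ expansions. Each site occurs in only one of them, so its total is at most $r^2/q\le\rho$.

**(4) A long sum of 0,1 variables behaves like a general integer variable:**

Take variables $z\in[0,1]^n$, possibly with $n=0$, and several *blocks* of $3T$ further variables $b_l$, called *bits*. Let $h_a$ be the sum of the bits in block $a$. Let $Y$ be a compact convex set of points $(z,h)$ with $T\le h_a\le2T$ for all $a$.

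Define $U(Y,m)$ as the set of points $(z,b)$ of the cube such that $(z,h)\in Y$ and, apart from at most $m$ *exceptional* bits, the bits within each block are equal. The other bits are called *regular*. Let $R=R(r,1/4)$ and assume $m+R\le T/4$. We claim:

(a) $U(B(Y),m)\subseteq B(\operatorname{conv}U(Y,m+R))$ for $B\in\{C,D_1,\dots,D_r\}$.

(b) If $n=0$, then $U(Y,m)\subseteq LS(\operatorname{conv}U(Y,m+R))$.

First observe that a point $(z,h)\in Y$, together with any values in $[0,1]$ for at most $T/4$ exceptional bits, determines the regular bits. They depend affinely on these data and lie in $[1/4,3/4]$.

For (a), let $B=D_j$. Take a point of $U(B(Y),m)$ and a matrix $\Pi$ with $j$ rows. Let $\Pi^z$ be the part of $\Pi$ acting on $z$, and let $c_l$ be the column of bit $l$. Apply (3) to the differences $c_l-c_{l'}$, where $l,l'$ are regular bits of the same block and serve as the sites. Declare the bits in $I$ exceptional. In each block $a$, choose a regular bit and call its column $c^a$. If $a(l)$ denotes the block of bit $l$, then
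$$\Pi(z,b)=\Big(\Pi^zz+\sum_ac^ah_a\Big)+\sum_{l\text{ exceptional}}(c_l-c^{a(l)})b_l+\sum_{l\text{ regular}}(c_l-c^{a(l)})b_l .$$

Round $(z,h)$ in $Y$ so that the first term becomes integral. Round each exceptional bit to 0 or 1, preserving its mean, and let the regular bits follow. The third term lies in $V$. By (3), we can make it integral by moves of mean zero along vectors $e_l-e_{l'}$. These moves preserve $h$ and change only bits in $J$, each by at most $1/4$. The result is a rounding with values in $U(Y,m+R)$.

Now let $B=C$. If $V=\{0\}$, the third term vanishes, and the same procedure turns a weak rounding of $(z,h)$ into a weak rounding of $(z,b)$. Otherwise $V$ is the whole line, and the moves of (3) alone give a rounding.

For (b), we use a block diagonal certificate that keeps $h$ fixed. It is a variant of the second moments used for knapsack equations in [14]. Consider a block with $N$ regular bits of common value $\beta$. Let $u$ equal $1/N$ on these bits and $0$ elsewhere. Put
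$$\Sigma=\sum_{l\text{ exceptional}}b_l(1-b_l)(e_l-u)(e_l-u)^T+\nu\sum_{l\text{ regular}}(e_l-u)(e_l-u)^T .$$
The first sum contributes at most $m/(4N^2)\le\beta(1-\beta)$ to each regular diagonal entry. So some $\nu\ge0$ gives the correct diagonal, and then $\Sigma\succeq0$.

The column of a bit equal to 0 or 1 vanishes. All columns sum to zero, so the branch points have the same $h$. Branching on an exceptional bit leaves the other exceptional bits unchanged. Branching on a regular bit changes each exceptional bit $b_l$ by at most $4b_l(1-b_l)/N$, so $b_l$ stays in $[0,1]$. In both cases the branching bit becomes 0 or 1, and the remaining regular bits stay equal. Thus all branch points lie in $U(Y,m+1)$, which proves (b).

**(5) The closures $C$, $L$ and $D_1,\dots,D_r$ have locks:**

Let $W_A$ be the intersection of those closures among $C,L,SA,LS,D_1,\dots,D_r$ that do not dominate $A$. Thus
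$$W_C=LS,\quad W_L=C,\quad W_{D_1}=C\cap LS,\quad W_{D_j}=D_{j-1}\cap LS\ \ (j\ge2),$$
$$W_{SA}=D_r,\quad W_{LS}=D_r\cap SA .$$
A *lock* for $A$ is a rational polytope $Z$ in a unit cube, together with a rational affine function $\varphi$, such that:

- $Z_I$ is full-dimensional and $\varphi\le0$ defines a facet of $Z_I$;
- $\varphi\le0$ on $A(Z)$;
- $\varphi>0$ at some point of $W_A^k(Z)$, the result of $k$ rounds of $W_A$.

We use blocks as in (4), with $T$ sufficiently large, and write $g=2T-h_0$. Suppose $Z$ is defined by inequalities in $(z,h)$ that hold on $Y_0$, and suppose $Y_t\subseteq B(Y_{t-1})$ for $t=1,\dots,k$. By (4) and induction, $U(Y_t,(k-t)R)$ survives $t$ rounds of $B$. If $n=0$, it even survives $t$ rounds of $B\cap LS$.

To check dimensions, we use a simple fact. The 0,1 vectors of a block with a given integer sum strictly between $0$ and $3T$ affinely span the hyperplane with that sum.

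*The closure $C$.* Take one block, the inequality $2g\le1$, and $\varphi=g$. The 0,1 points with $g=0$ and $g=-1$ give the first property. The inequality $g\le0$ is a Chvátal cut. By (4b), a point with $g=1/2$ survives $k$ rounds of $LS$.

*The closure $D_j$.* We use a pyramid of the kind introduced in [6] and generalized in [10]. Take blocks $0,\dots,j$. Put $\sigma_a=h_a-T$ for $1\le a\le j$, and $\sigma_{j+1}=j-\sigma_1-\dots-\sigma_j$. Define $Z$ by
$$g\le T\sigma_a\qquad(a=1,\dots,j+1),$$
and let $\varphi=g$. The first property follows from the 0,1 points with $g\in\{0,-1\}$ and $\sigma=je_a$. If $h_1,\dots,h_j$ are integers, then the $j+1$ integers $\sigma_a$ have sum $j$, so one of them is nonpositive. Hence $g\le0$ on $D_j(Z)$.

Let $Y(\gamma)=\{0\le g\le\gamma\sigma_a\text{ for all }a\}$, where $\gamma$ is a positive multiple of 4. We show that $Y(\gamma/(2j))$ is contained in $C(Y(\gamma))$ if $j=1$, and in $D_{j-1}(Y(\gamma))$ if $j\ge2$. The vertices of its base are integral. So it suffices to consider its apex, where $\sigma_a=j/(j+1)$ for all $a$ and $g=\gamma/(2j+2)$.

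Let $j=1$. If $\pi$ involves $g$, we round the apex along the vertical segment $0\le g\le\gamma/2$, of which it is the midpoint. Otherwise a uniformly random endpoint of the base is a weak rounding.

Let $j\ge2$, and let $\Pi$ have $j-1$ rows. Its kernel contains a nonzero direction that fixes $g$. This direction changes $\sigma$ by a vector $w$ with sum zero. Scale it so that $\|w\|_\infty=w_a=1$ for some $a$, and let
$$\sigma'=\mathbf 1-e_a+w/2 .$$
All entries of $\sigma'$ are at least $1/2$. So the point $(\sigma,g)=(\sigma',\gamma/2)$ lies in $Y(\gamma)$, and its image under $\Pi$ is integral. The apex equals
$$\frac1{j+1}(\sigma',\gamma/2)+\frac j{j+1}(\mathbf 1-\sigma'/j,\,0),$$
and the second point lies in the base. This gives a rounding.

Now take $T$ divisible by $4(2j)^k$ and $Y_t=Y(T/(2j)^t)$. The third property follows.

*The closure $L$.* Use the lock for $D_1$, but let $\sigma_1$ be a single 0,1 variable instead of a shifted block sum. Then $g\le0$ is a lift-and-project cut. The same sets $Y_t$ show that a point with $g>0$ survives $k$ rounds of $C$.

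**(6) The closures $SA$ and $LS$ have locks:**

Let $\gamma_t=k+2-t$, $n_0=2\gamma_0$, $n_t=\gamma_0^2n_{t-1}^{r+1}$ and $n=n_k$. For a nonempty set $I\subseteq\{1,\dots,n\}$, let $u_I=|I|^{-1}\sum_{i\in I}e_i$.

Let $|I|=n_t$ with $t\geq1$, and let $\Pi$ be an integral $r\times n$ matrix. Sort the columns indexed by $I$ according to their residues modulo $n_{t-1}$. Split each residue class into as many sets $J$ of size $n_{t-1}$ as possible. Then each $\Pi u_J$ is integral, and fewer than $n_{t-1}^{r+1}$ indices are left over. Therefore $u_I$ is a convex combination of these vectors $u_J$ and of unit vectors, in which the unit vectors have total weight at most $\gamma_0^{-2}$. We use this decomposition for both locks.

*The closure $SA$.* Take $z\in[0,1]^n$ and one block. Define $Z$ by
$$\sum_iz_i\le1,\qquad h_0\ge2Tz_i\quad(i=1,\dots,n),$$
and let $\varphi=2T\sum_iz_i-h_0$.

Multiply $h_0\ge2Tz_i$ by $z_i$, and multiply $\sum_iz_i\le1$ by each bit. Adding these products and using $z_i^2=z_i$ gives $\varphi\le0$ on $SA(Z)$. The origin and the 0,1 points with $z=e_i$ and $h_0=2T$ affinely span the hyperplane $\varphi=0$. The 0,1 points with $z=0$ and $h_0=1$ lie off it. This gives the first property.

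When $\sum_iz_i=1$, we have $\varphi=g$. In the coordinates $(z,g)$, let $Y_t$ be the convex hull of the points $(e_i,0)$ and the points $(u_I,\gamma_t)$ with $|I|=n_t$. For $T\ge\gamma_0$, the inequalities of $Z$ hold on $Y_0$.

Given a matrix with $r$ rows, decompose $u_I$ according to its $z$-columns. Place the vectors $u_J$ at the integer height $g=\gamma_{t-1}$, and place the unit vectors at height $0$. This is a rounding in $Y_{t-1}$ of a point $(u_I,g)$ with
$$g\ge(1-\gamma_0^{-2})\gamma_{t-1}\ge\gamma_t .$$
The point $(u_I,0)$ also has a rounding. Hence $Y_t\subseteq D_r(Y_{t-1})$, and (4a) gives the third property.

*The closure $LS$.* Define $Z$ by $z_i+z_{i'}\le1$ for $i\ne i'$, and let $\varphi=\sum_iz_i-1$. This is the clique inequality, which defines a facet of the simplex $Z_I$. It is valid for $LS(Z)$ [16], because $X$ must be diagonal and then
$$0\le\mathbf 1^T\Sigma\mathbf 1=\sum_iz_i-\Big(\sum_iz_i\Big)^2 .$$

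Let $Y_t$ be the convex hull of $0$, the unit vectors, and the points $\gamma_tu_I$ with $|I|=n_t$. Then $Y_0\subseteq Z$. Our decomposition writes $\gamma_tu_I$ as a nonnegative combination of the points $\gamma_{t-1}u_J$ and of unit vectors. The total weight is at most
$$\gamma_t/\gamma_{t-1}+\gamma_t\gamma_0^{-2}\le1 .$$
Giving the remaining weight to $0$ shows that $Y_t\subseteq D_r(Y_{t-1})$.

For $z=\gamma_tu_I$, take $X=\operatorname{diag}(z)$. The branch points for $i\in I$ are $e_i$ and $\gamma'u_{I\setminus\{i\}}$, where $\gamma'\le\gamma_t/(1-1/\gamma_0)\le\gamma_{t-1}$. Both lie in $Y_{t-1}$, so $Y_t\subseteq SA(Y_{t-1})$. Since $\gamma_k=2$, the third property follows.

**(7) Many copies of a set can follow an affine map with small slope:**

Let $K\subseteq[0,1]^n$ and $Z\subseteq[0,1]^p$, and let $\zeta:R^n\to R^p$ be an affine map with linear part $Q$. For a given number $M$ of copies, define $\Lambda(K,Z,m)$ as the set of points
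$$(x,z^1,\dots,z^M)\in K\times Z^M$$
such that $z^i=\zeta(x)$ for all but at most $m$ *exceptional* copies $i$. The other copies are *regular*.

Let $B\in\{C,L,SA,LS,D_1,\dots,D_r\}$, and let $K'\subseteq B(K)$ and $Z'\subseteq B(Z)$. Assume that, for some $\rho,\tau,\lambda>0$ with $\rho\le1$:

(a) $\zeta(K)+[-\rho,\rho]^p\subseteq Z$ and $\zeta(K')+[-\rho,\rho]^p\subseteq Z'$.

(b) Each row of $Q$ has 1-norm at most $\tau$, and $\zeta(K)\subseteq[\tau,1-\tau]^p$.

(c) Some random 0,1 point of $Z$ has covariance matrix $\succeq\lambda\,\mathrm{Id}$, and $p\tau^2\le\rho\lambda$.

Then, with $R=R(r,\rho)$ and for all $M$ and $m$,
$$\Lambda(K',Z',m)\subseteq B(\operatorname{conv}\Lambda(K,Z,m+R)).$$

To prove this, fix a point $(x,z^1,\dots,z^M)$ of the left side.

Let $B=D_j$ and $\Pi=(\Pi^0,\Pi^1,\dots,\Pi^M)$. Apply (3) to the columns of the regular copies, with the copies as sites. Declare the copies in $I$ exceptional. Round $x$ to $x'$ in $K$ for $\Pi^0$, round each exceptional $z^i$ in $Z$ for $\Pi^i$, and move each regular copy to $\zeta(x')$. The mean is preserved, since $\zeta$ is affine. The contribution of the regular copies lies in $V$. By (3), we make it integral by changing the copies in $J$ by at most $\rho$ in each coordinate. They stay in $Z$ by (a). This is the required rounding.

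Let $B=C$. If $V=\{0\}$, the regular copies contribute nothing, and the same procedure works with weak roundings. Otherwise the moves of (3) alone give a rounding.

Finally, let $B\in\{L,SA,LS\}$. Choose certificates of the corresponding kind: $\Sigma$ for $x$ in $K$, and $\Sigma_i$ for $z^i$ in $Z$. Let $\Xi$ be the matrix with $n$ columns whose row blocks are the identity for $x$, $Q$ for each regular copy, and $0$ for each exceptional copy. Let $\widetilde\Sigma$ be obtained from $\Xi\Sigma\Xi^T$ by replacing the diagonal block of each copy $i$ with $\Sigma_i$.

The matrix $\widetilde\Sigma$ has the correct diagonal, and its columns for coordinates equal to 0 or 1 vanish. It is symmetric if $\Sigma$ and the $\Sigma_i$ are. Its branch points are of three kinds.

- Branching on a coordinate of $x$ moves $x$ to a point $x'\in K$ and moves the regular copies to $\zeta(x')$.
- Branching on a coordinate of an exceptional copy moves only that copy, within $Z$.
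- Branching on coordinate $j$ of a regular copy moves that copy within $Z$. It moves $x$ to $x'=x+\Sigma w$, where $w=Q^Te_j/\zeta_j(x)$ or $w=-Q^Te_j/(1-\zeta_j(x))$. It moves the other regular copies to $\zeta(x')$. By (b), $\|w\|_1\le1$, so $x'\in K$ by $(*)$.

In each case the branch point lies in $\Lambda(K,Z,m+1)$. This settles $L$ and $SA$.

For $LS$, we also need $\widetilde\Sigma\succeq0$. It suffices to choose $\Sigma_i\succeq Q\Sigma Q^T$ for the regular copies. Let $\bar z$ be the mean of the random point in (c). By (a), the point $z'=\zeta(x)+\rho(\zeta(x)-\bar z)$ lies in $Z'\subseteq LS(Z)$. We have
$$\zeta(x)=(1-\mu)z'+\mu\bar z,\qquad\mu=\frac\rho{1+\rho}\ge\frac\rho2 .$$
Let $\Sigma'\succeq0$ be a certificate for $z'$. The covariance matrix $\bar\Sigma$ in (c) is a certificate for $\bar z$. Mixing the corresponding matrices $X$ gives the following certificate for $\zeta(x)$:
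$$\Sigma_i=(1-\mu)\Sigma'+\mu\bar\Sigma+\mu(1-\mu)(z'-\bar z)(z'-\bar z)^T\succeq\frac{\rho\lambda}2\,\mathrm{Id}.$$
The entries of $\Sigma$ have absolute value at most $1/4$. So the positive semi-definite matrix $Q\Sigma Q^T$ has trace at most $p\tau^2/4\le\rho\lambda/2$. Hence $\Sigma_i\succeq Q\Sigma Q^T$.

**(8) A delayed inequality can be replaced by locks:**

A *labelled system* $\mathcal S$ is a finite set of rational inequalities $s(x)\ge0$ on a unit cube, each labelled by an expression. An inequality is *released at $E$* if $E$ covers its label. Let $\Omega(E)$ be the set of points of the cube that satisfy all inequalities released at $E$. Define
$$\mathcal S[\mathsf P]=\Omega(\mathsf P),\qquad\mathcal S[B(E)]=B(\mathcal S[E])\cap\Omega(B(E)),$$
$$\mathcal S[E_1\cap E_2]=\mathcal S[E_1]\cap\mathcal S[E_2]\cap\Omega(E_1\cap E_2).$$
Thus an inequality is added as soon as the rounds named in its label have been performed. We call $\mathcal S$ *good* if $\mathcal S[F]=\emptyset$ and $\mathcal S[E]\ne\emptyset$ for all $E\in\mathcal E$.

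Let $\mathcal S$ be good, and let $s(x)\ge0$ be one of its inequalities, with label $A(G)\cap H$. Let $(Z,\varphi)$ be a lock for $A$, with $Z\subseteq[0,1]^p$. Form a system $\mathcal S'$ in the variables $(x,z^1,\dots,z^M)$ by replacing $s(x)\ge0$ with
$$z^i\in Z\quad(i=1,\dots,M),\qquad\text{all inequalities labelled }G,$$
$$\theta\,(s(x)+\varepsilon)+\frac1M\sum_{i=1}^M\varphi(z^i)\ge0,\qquad\text{labelled }H. \tag{$**$}$$
We claim that $\mathcal S'$ is good for suitable rationals $\varepsilon,\theta>0$ and a suitable $M$. They are chosen in this order.

*The set $\mathcal S'[F]$ is empty.* Let $\mathcal S^\varepsilon$ be $\mathcal S$ with $s$ replaced by $s+\varepsilon$. By (1d) and induction on expressions, $\bigcap_{\varepsilon>0}\mathcal S^\varepsilon[F]=\mathcal S[F]=\emptyset$. By compactness, we can fix $\varepsilon>0$ such that $\mathcal S^\varepsilon[F]=\emptyset$.

We show by induction on $E$ that the projection of $\mathcal S'[E]$ onto $x$ lies in $\mathcal S^\varepsilon[E]$. By (1b), it suffices to check that $s(x)+\varepsilon\ge0$ holds on $\mathcal S'[E]$ when $E$ covers $A(G)\cap H$.

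In that case, $E$ has a subexpression $B(E')$ such that $B$ dominates $A$ and $E'$ covers $G$. On $\mathcal S'[E']$, each $z^i$ lies in $Z$. So on $\mathcal S'[E]\subseteq B(\mathcal S'[E'])$, each $z^i$ lies in $A(Z)$, and $\varphi(z^i)\le0$. Since $(**)$ is released at $E$, we obtain $s(x)+\varepsilon\ge0$. Taking $E=F$ gives $\mathcal S'[F]=\emptyset$.

*The state of one lock.* From now on, $E$ ranges over the subexpressions of members of $\mathcal E$. Write $K_E=\mathcal S[E]$ and $Z_E=\mathcal Z[E]$, where $\mathcal Z$ is the system formed by the inequalities of $Z$, all labelled $G$. We always have $Z_E\supseteq Z_I$.

If $E$ has depth $d$ and does not cover $A(G)$, then $Z_E\supseteq W_A^d(Z)\supseteq W_A^k(Z)$. This follows by induction and monotonicity. The only case that needs comment is $E=B(E')$ with $B$ dominating $A$. There, $E'$ does not cover $G$. So $Z_{E'}$ is the whole cube, and $Z_E\supseteq Z$.

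*The choice of $\theta$ and $M$.* Let $\bar z$ be the mean of the uniform distribution on the 0,1 points of $Z$. Since $Z_I$ is full-dimensional, $\bar z$ is interior to $Z_I$, and the covariance matrix has least eigenvalue $\lambda>0$. We may scale $\varphi$ so that $\varphi(\bar z)=-1$.

Let $z^0$ lie in the relative interior of the facet $\varphi=0$ of $Z_I$. The convex set $W_A^k(Z)$ contains this facet and points on both sides of it. So $z^0$ is interior to $W_A^k(Z)$, and hence to the cube. Define
$$\zeta(x)=z^0+\theta\,(s(x)+\varepsilon/2)(\bar z-z^0).$$
Choose $\delta>0$ such that $\bar z+[-\delta,\delta]^p\subseteq Z_I$, and put $\rho=\theta\varepsilon\delta/2$. For small $\theta$ and every $x$ in the cube, the box $\zeta(x)+[-\rho,\rho]^p$ lies in $W_A^k(Z)$. If $s(x)\ge0$, this box even lies in $Z_I$, by convexity.

It follows that, whenever $E$ covers $H$,
$$\zeta(K_E)+[-\rho,\rho]^p\subseteq Z_E. \tag{$*{*}*$}$$
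Indeed, if $E$ also covers $A(G)$, then $s\ge0$ on $K_E$. If it does not, then $Z_E\supseteq W_A^k(Z)$.

The linear part of $\zeta$ is proportional to $\theta$. So we can take $\tau$ in (7) to be a constant multiple of $\theta$. As $\rho$ is also a constant multiple of $\theta$, conditions (7b) and (7c) hold for small $\theta$. Fix such a $\theta$, with $\rho\le1$, and let $R=R(r,\rho)$.

We have $\varphi(\zeta(x))=-\theta(s(x)+\varepsilon/2)$. If at most $kR$ copies differ from $\zeta(x)$, the left side of $(**)$ is therefore at least
$$\frac{\theta\varepsilon}2-\frac{2kR}M\max_{[0,1]^p}|\varphi| .$$
Fix $M$ so large that this is nonnegative.

*The sets $\mathcal S'[E]$ are nonempty.* For $E$ of depth $d$, put
$$\Lambda_E=\begin{cases}\Lambda(K_E,Z_E,(k-d)R)&\text{if $E$ covers $H$,}\\ K_E\times Z_E^M&\text{otherwise.}\end{cases}$$
Every inequality of $\mathcal S'$ released at $E$ holds on $\Lambda_E$. For $(**)$ this follows from the choice of $M$. For the others it follows from the definitions of $K_E$ and $Z_E$.

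We show by induction that $\Lambda_E\subseteq\mathcal S'[E]$. The case $E=\mathsf P$ is now clear. If $E=E_1\cap E_2$, then $\Lambda_E\subseteq\Lambda_{E_1}\cap\Lambda_{E_2}$, which suffices.

If $E=B(E')$, then $K_E\subseteq B(K_{E'})$ and $Z_E\subseteq B(Z_{E'})$. Hence
$$\Lambda_E\subseteq B(\operatorname{conv}\Lambda_{E'})\subseteq B(\mathcal S'[E']).$$
When $E'$ does not cover $H$, the first inclusion follows from (1c). When $E'$ covers $H$, so does $E$, and it follows from (7) and $(*{*}*)$. This completes the induction.

For $E\in\mathcal E$, the set $K_E$ is nonempty. So is $\Lambda_E$, by $(*{*}*)$ or because $Z_E\supseteq Z_I$. Thus $\mathcal S'$ is good.

**(9) Proof of Theorem 1:**

By (2), it suffices to prove the second statement. Start with the system on $[0,1]$ whose only inequality is $-1\ge0$, labelled $F$. This system is good, because $F$ covers itself and no subexpression of a member of $\mathcal E$ covers $F$.

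Any label that contains a closure symbol can be written as $A(G)\cap H$, by regrouping intersections and taking $H=\mathsf P$ if necessary. This does not change which expressions cover it. Both $G$ and $H$ have fewer closure symbols than the original label.

Apply (8) repeatedly, always to an inequality whose label has the largest number of closure symbols. Each application removes one such inequality and adds finitely many whose labels have fewer closure symbols. So the process ends, with a good system $\mathcal S$ in which no label contains a closure symbol.

All inequalities of this system are released at every expression. They define a rational polytope $P$ such that $\mathcal S[E]=E(P)$ for all $E$. This is the required polytope. ∎

## 4 Properties of Iterated Closures

We now draw conclusions about the order of the rounds and about the bounds that they produce.

Let $A$ and $B$ be distinct closures. Neither of the schedules $(A,B)$ and $(B,A)$ covers the other. So each of them proves the infeasibility of some program on which the other fails. In particular, neither "strong cuts first" nor "strong cuts last" is always the better rule.

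If $A$ and $B$ are incomparable in Figure 1, additional rounds do not repair the wrong order. For every $k$, there is a polytope with
$$B(A(P))=\emptyset\qquad\text{and}\qquad A^k(B^k(P))\ne\emptyset .$$
Also, one simultaneous round of finitely many of our closures never implies two successive rounds of any of them on all polytopes.

For the bounds, we restrict attention to schedules in the five classical closures $C,D_1,L,SA,LS$. Consider a feasible program $\max\{cx\mid x\in P\cap\{0,1\}^n\}$ with a positive integrality gap, where $P\subseteq[0,1]^n$ is a rational polytope and $c$ is a real vector. Its *profile* assigns to each schedule $u$ the fraction of the gap that $u$ closes:
$$\Gamma(u)=\frac{\max_Pcx-\max_{u(P)}cx}{\max_Pcx-\max_{P_I}cx}.$$
The next result is similar in spirit to the theorem of Greenbaum, Pták and Strakoš [13] on the convergence curves of GMRES.

**Theorem 2.** *A function $\Gamma$ from the schedules in $C,D_1,L,SA,LS$ to $[0,1]$ is the profile of some pure 0,1 program if and only if:*

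(i) *$\Gamma$ vanishes on the empty schedule;*

(ii) *$\Gamma(u)\ge\Gamma(v)$ whenever $u$ covers $v$;*

(iii) *$\Gamma(u)=1$ for all sufficiently long schedules $u$.*

*If $\Gamma$ has rational values, the objective can be chosen rational.*

For $K\subseteq[0,1]^n$, let $\widehat K$ be the convex hull of the origin and $K\times\{1\}$. We denote the new coordinate by $y$.

**(10) $A(\widehat K)=\widehat{A(K)}$ for $A\in\{C,D_1,L,SA,LS\}$:**

We may assume $K\ne\emptyset$. The inclusion $\supseteq$ follows from (1). For the converse, let $(tx,t)\in A(\widehat K)$ with $t>0$. We must show that $x\in A(K)$.

Let $A=C$, and let $\pi x\le\beta$ be valid for $K$, with $\pi$ integral. Then $\pi x-\lfloor\beta\rfloor y<1$ on $\widehat K$. So $\pi x\le\lfloor\beta\rfloor y$ is valid for $C(\widehat K)$, as required.

Let $A=D_1$, and let $(\pi,\pi_0)$ be integral. The point $(tx,t)$ is a convex combination of points $(t'x',t')$ with $x'\in K$ and $t'(\pi x'-\pi_0)$ an integer. If $0<t'\le1$, then $\pi x'\le\pi_0$ or $\pi x'\ge\pi_0+1$. The point $x$ is a convex combination of these points $x'$. Hence $x\in D_1(K)$.

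Let $A\in\{L,SA,LS\}$. Let $\widehat X$ be a matrix for $(tx,t)$ as in Section 2.3, and let $X$ be its leading $n\times n$ block. A point of $\widehat K$ whose $j$-th coordinate is 1 has $y=1$. So column $j$ of $\widehat X$ is $(Xe_j,tx_j)$. This column and its difference from $(tx,t)$ are nonnegative multiples of points of $K\times\{1\}$. That is,
$$Xe_j\in tx_jK\qquad\text{and}\qquad tx-Xe_j\in t(1-x_j)K .$$
Thus $X/t-xx^T$ is a certificate for $x$ in $K$. It is symmetric if $\widehat X$ is. If $\widehat X\succeq0$, it is positive semi-definite, being a positive multiple of a Schur complement of $\widehat X$.

**(11) Proof of Theorem 2:**

Conditions (i) and (ii) are necessary by the definition of a profile and by (2). For (iii), recall that $n$ rounds of $L$ give $P_I$ [2], and that some finite number $t$ of rounds of $C$ give $P_I$ [3]. Each of the five closures dominates $L$ or equals $C$. So every schedule of length at least $n+t$ covers one of these two schedules.

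Conversely, assume (i) to (iii), with $\Gamma=1$ on all schedules of length at least $k$. Then $\Gamma$ has finitely many values $0=\alpha_0<\alpha_1<\dots<\alpha_q=1$.

Fix $j\ge1$. The set $\mathcal E_j=\{u\mid\Gamma(u)<\alpha_j\}$ is finite. Let $v$ be any schedule of length at most $k$ with $\Gamma(v)\ge\alpha_j$. By (ii), no member of $\mathcal E_j$ covers $v$. So Theorem 1 gives a polytope that is emptied by $v$ and by no member of $\mathcal E_j$. Let $P_j$ be the product of these polytopes over all such $v$. A schedule of length greater than $k$ covers its first $k$ rounds. Together with (1c), this gives
$$u(P_j)=\emptyset\quad\Longleftrightarrow\quad\Gamma(u)\ge\alpha_j .$$
In particular, $P_j$ contains no 0,1 point.

Let $P=\widehat P_1\times\dots\times\widehat P_q$, and maximize $\sum_j(\alpha_j-\alpha_{j-1})y_j$. The only 0,1 point of $P$ is the origin, so the integer optimum is 0. By (1c) and (10), the optimum over $u(P)$ is
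$$\sum_{j:\ \alpha_j>\Gamma(u)}(\alpha_j-\alpha_{j-1})=1-\Gamma(u).$$
For the empty schedule this equals 1. Therefore the profile is $\Gamma$. ∎

Three questions remain. First, the number of variables in our construction grows very quickly. We do not know whether, for fixed $F$ and $r$, it can be bounded by a polynomial in the depth $k$.

Second, we have not classified compositions of the other five closures in [7], which are read from simplex tableaux. They require a linear description of the current relaxation, and our proof does not control that description.

Third, the covering criterion does not extend unchanged to higher levels of the Sherali-Adams hierarchy, because one application of level two already implies two rounds of $SA$ [15]. It would be interesting to know whether inclusions of this kind are the only additional ones.
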